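# STRONG CONVERGENCE OF THE PROXIMAL LANDWEBER METHOD: A SHARP ASYMMETRY TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex penalties make the proximal Landweber method converge in norm for every linear observation operator. We show that it suffices that a certain series, which measures the asymmetry of the penalty about a solution, diverge. For integral functionals on a nonatomic $L^2$ space that satisfy a doubling condition at the solution, the test is exact: if the series converges and the Kadec–Klee property fails, then norm convergence fails for some injective Hilbert–Schmidt operator. Semialgebraic integrands on $L^2([0,1];\mathbb R^m)$ are classified completely, with no doubling assumption. We also show that every closed convex cone with no line and no bounded base yields a counterexample to the strong convergence of the projected Landweber method. The constructions rest on a variational characterization of strong convergence of forward-backward splitting, which implies that this property depends only on the order of growth of the objective about a minimizer.

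**Key words.** Bregman distance, forward-backward algorithm, integral functional, inverse problem, Kadec–Klee property, proximal Landweber method, strong convergence

**AMS subject classifications.** 65K10, 90C25, 47J25, 65J22

## 1. Introduction.

Many signal recovery models in a separable real Hilbert space $\mathcal H$ have the following form.

PROBLEM 1.1. Let $f_1\colon\mathcal H\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous, and convex, and let $f_2\colon\mathcal H\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient. Minimize $F=f_1+f_2$. It is assumed that a minimizer exists.

Parameters $(\gamma_n,\lambda_n)_{n\in\mathbb N}$ are *admissible* if $0<\inf\gamma_n\le\sup\gamma_n<2\beta$ and $0<\inf\lambda_n\le\sup\lambda_n\le1$. An *orbit* is a sequence generated with admissible parameters by
$$x_{n+1}=x_n+\lambda_n\big(\operatorname{prox}_{\gamma_nf_1}(x_n-\gamma_n\nabla f_2(x_n))+b_n-x_n\big),\qquad \sum_n\|b_n\|<+\infty.\tag{1.1}$$
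It is *exact* if $b_n\equiv0$. Combettes and Wajs [12, Theorem 3.4] showed that every orbit converges weakly to a minimizer. When $f_1=f$ is a penalty and $f_2=\|T\cdot-z\|^2/2$, (1.1) is their proximal Landweber method.

Weak convergence allows an error of fixed energy to persist forever, and two mechanisms are known to exclude this. The first is compactness or uniform convexity in some form. It is formalized in [12, Condition 3.2], and it underlies the results on iterative thresholding in [8, 11, 13, 14]. The second is symmetry of the objective, which goes back to Bruck [10]; see also [2, 22]. In the other direction, [12, Remark 5.12] uses Hundal's cone [19] to refute a conjecture of Eicke [16] on the projected Landweber method. In that example, as in [1, 4, 5, 17], the convex function or set is built for the purpose. Such examples do not decide the question faced by someone who has already chosen a prior:

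*For which penalties $f$ does the proximal Landweber method converge strongly, whatever the operator $T$?*

Our main result answers it for a large class of penalties. To $f$, a solution $y$, and the associated subgradient we attach numbers $r(j)\ge0$, defined in (3.4). They measure, on a logarithmic scale, how far the Bregman distance of $f$ is from being even at level $2^{-j}$. For every $f$, the condition
$$\sum_{j\in\mathbb N}\frac1{(1+r(j))^2}=+\infty\tag{1.2}$$
forces strong convergence (Theorem 3.5). For integral functionals over a nonatomic measure that satisfy a doubling condition at $y$, there is a converse: if both (1.2) and the Kadec–Klee property fail, then strong convergence fails for some $T$ (Theorem 5.3). In this class there is therefore no third mechanism.

The construction gives two further characterizations. Theorem 5.6 determines all semialgebraic integrands for which the method always converges strongly in $L^2([0,1];\mathbb R^m)$. Theorem 6.2 shows that, for a closed convex cone containing no line, weak convergence of the projected Landweber method to the apex is always strong if and only if the cone has a bounded base. We do not obtain an explicit necessary and sufficient condition for arbitrary $f$, and our negative results concern operators that we construct.

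Section 2 gives a variational criterion for strong convergence in Problem 1.1. Section 3 proves that (1.2) is sufficient. Section 4 describes how to build operators for which convergence is only weak. This is applied to integral penalties in Section 5 and to conic constraints in Section 6.

### 1.1. Notation.

We follow [3, 12]. The scalar product is $\langle\cdot\mid\cdot\rangle$, weak convergence is denoted by $\rightharpoonup$, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions. The Moreau envelope of $\Psi\in\Gamma_0(\mathcal H)$ is $\operatorname{env}\Psi=\min_p\big(\Psi(p)+\|\cdot-p\|^2/2\big)$. Its gradient is $\operatorname{Id}-\operatorname{prox}_\Psi$ and its conjugate is $\Psi^*+\|\cdot\|^2/2$.

We call $\Psi$ *normalized* if $\Psi\ge0=\Psi(0)$. In that case $\Psi^*$ and $\operatorname{env}\Psi$ are normalized, and $\Psi(th)\le t\Psi(h)$ for $t\in[0,1]$. We write $A\asymp B$ if each side is at most a constant times the other.

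## 2. Sequences of finite action.

In this section $y$ is a solution to Problem 1.1 and $\Phi=F(y+\cdot)-F(y)$.

### 2.1. Basic estimates.

LEMMA 2.1. *Let $(x_n)$ be an exact orbit with $x_0\in\operatorname{dom}f_1$. Set $h_n=x_n-y$, $\tau_n=\lambda_n\gamma_n$, $u_n=(h_n-h_{n+1})/\tau_n$, and $\Phi_n=\Phi(h_n)$. There is a constant $K$, depending only on $\beta$ and the parameters, such that the following hold.*

(i) $\|u_n\|^2\le K(\Phi_n-\Phi_{n+1})$.

(ii) *For every $c\in\mathcal H$,*
$$\|h_{n+1}-c\|^2+2\tau_n\Phi_n\le\|h_n-c\|^2+2\tau_n\Phi(c)+K(\Phi_n-\Phi_{n+1}).$$

(iii) $\sum_n\big(\Phi_n+\Phi^*(u_n)+(n+1)\|u_n\|^2\big)<+\infty$ *and* $n\Phi_n\to0$.

*Proof.* Set $p_n=h_n-\gamma_nu_n$, so that $u_n-\nabla f_2(x_n)\in\partial f_1(y+p_n)$. The subgradient inequality for $f_1$, the convexity of $f_2$, and the descent lemma give
$$\Phi(c)\ge\Phi(p_n)+\langle u_n\mid c-h_n\rangle+\gamma_n\Big(1-\frac{\gamma_n}{2\beta}\Big)\|u_n\|^2.\tag{2.1}$$
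By convexity, $\Phi_n-\Phi_{n+1}\ge\lambda_n(\Phi_n-\Phi(p_n))$. Taking $c=h_n$ in (2.1) yields (i). For arbitrary $c$ we get
$$\Phi_n+\langle u_n\mid c-h_n\rangle\le\Phi(c)+(\Phi_n-\Phi_{n+1})/\lambda_n.\tag{2.2}$$
Expanding $\|h_n-\tau_nu_n-c\|^2$ and using (i) and (2.2) yields (ii).

By (ii) with $c=0$, the nonincreasing sequence $(\Phi_n)$ is summable. Hence $n\Phi_n\to0$, and (i) gives $\sum(n+1)\|u_n\|^2\le K\sum\Phi_n$. Finally, (2.2) gives $\Phi^*(u_n)\le\langle u_n\mid h_n\rangle+(\Phi_n-\Phi_{n+1})/\lambda_n$, while $2\tau_n\langle u_n\mid h_n\rangle=\|h_n\|^2-\|h_{n+1}\|^2+\tau_n^2\|u_n\|^2$. Thus $\sum\tau_n\Phi^*(u_n)<+\infty$. $\square$

LEMMA 2.2. *If every exact orbit starting in $\operatorname{dom}f_1$ converges strongly, then so does every orbit.*

*Proof.* Let $(x_n)$ be an orbit and set $\tilde x_k=\operatorname{prox}_{\gamma_kf_1}(x_k-\gamma_k\nabla f_2(x_k))\in\operatorname{dom}f_1$. By [12, Theorem 3.4(iii)], $x_k-\tilde x_k\to0$. The exact iteration maps are nonexpansive. Hence the exact orbit started from $\tilde x_k$ at time $k$ stays within $\|x_k-\tilde x_k\|+\sum_{n\ge k}\|b_n\|$ of $(x_n)_{n\ge k}$. It follows that $(x_n)$ is a Cauchy sequence. $\square$

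### 2.2. A variational criterion.

DEFINITION 2.3. A sequence $(c_i)$ in $\mathcal H$ has *finite action* for $\Phi$ if there exist vectors $w_i$ and numbers $\sigma_i$ with $\inf\sigma_i>0$ such that
$$\sum_iA_i<+\infty,\quad\text{where}\quad A_i=\sigma_i\Phi(c_i)+\sigma_i\Phi^*(w_i/\sigma_i)+\|c_i-c_{i+1}-w_i\|.$$

This is a discrete relative of the functional of Brezis, Ekeland, and Nayroles [9, 21], whose minimizers are gradient trajectories. Only its finiteness will matter.

THEOREM 2.4. *The following are equivalent.*

(i) *Every orbit converges strongly.*

(ii) *For some admissible parameters, every exact orbit converges strongly.*

(iii) *Every bounded sequence of finite action for $\Phi$ converges strongly.*

*Proof.* (i)$\Rightarrow$(ii): Clear.

(iii)$\Rightarrow$(i): In Lemma 2.1, $(h_n)$ is bounded and has finite action, with $\sigma_n=\tau_n$ and $w_n=\tau_nu_n$. Apply Lemma 2.2.

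(ii)$\Rightarrow$(iii): Let $(c_i)$ be bounded with finite action. Fix $k$ and consider the exact orbit with $h_0=c_k$. By Lemma 2.1(ii), $\|h_n\|^2\le\|c_k\|^2+K\Phi(c_k)\le M^2$, with $M$ independent of $k$ and $n$.

Set $n_k=0$. For $i\ge k$, let $n_{i+1}$ be the least integer such that $\sum_{n_i\le n<n_{i+1}}\tau_n\ge\sigma_i$. This sum is at most $L\sigma_i$, where $L=1+2\beta/\inf_j\sigma_j$. Write $h=h_{n_i}$ and $h'=h_{n_{i+1}}$. Summing Lemma 2.1(ii) and using the monotonicity of $(\Phi_n)$, we obtain
$$\|h'-c_i\|^2+2\sigma_i\Phi(h')\le\|h-c_i\|^2+2L\sigma_i\Phi(c_i)+K(\Phi(h)-\Phi(h')).$$
By the Fenchel–Young inequality,
$$\langle h'\mid c_i-c_{i+1}\rangle\le\sigma_i\Phi(h')+\sigma_i\Phi^*(w_i/\sigma_i)+M\|c_i-c_{i+1}-w_i\|.$$
Hence $V_i=\|h_{n_i}-c_i\|^2-\|c_i\|^2$ satisfies $V_{i+1}\le V_i+2(L+M)A_i+K(\Phi(h)-\Phi(h'))$. Therefore, for every $j\ge k$,
$$\|h_{n_j}-c_j\|^2\le\|c_j\|^2-\|c_k\|^2+\eta_k,\quad\text{where}\quad\eta_k=2(L+M)\sum_{i\ge k}A_i+K\Phi(c_k).\tag{2.3}$$
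Since $\eta_k\to0$, (2.3) gives $\liminf\|c_j\|\ge\limsup\|c_k\|$, so $(\|c_j\|)$ converges. The right-hand side of (2.3) is thus small, uniformly in $j\ge k$, when $k$ is large. For each $k$, $(h_{n_j})_j$ is a Cauchy sequence by (ii). Hence so is $(c_j)$. $\square$

COROLLARY 2.5 (Comparison principle). *Let $\Phi$ and $\Psi$ be the normalized objectives of two instances of Problem 1.1. Suppose that, for some $\kappa\ge1$, $\Phi(\cdot/\kappa)\le\Psi$ and $\Psi(\cdot/\kappa)\le\Phi$. Then all orbits of one instance converge strongly if and only if all orbits of the other do.*

*Proof.* We have $\Psi^*(\cdot/\kappa)\le\Phi^*$. So if $(c_i)$ has finite action for $\Phi$, then $(c_i/\kappa)$ has finite action for $\Psi$. The situation is symmetric. $\square$

REMARK 2.6. The hypothesis holds when $\Phi/\kappa\le\Psi\le\kappa\Phi$. In particular, strong convergence of all orbits depends neither on the admissible parameters nor on the way $F$ is split.

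## 3. Linear inverse problems.

### 3.1. Problem statement.

PROBLEM 3.1. Let $f\in\Gamma_0(\mathcal H)$, let $T$ be a nonzero bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal G$, and let $z\in\mathcal G$. Minimize $f+\|T\cdot-z\|^2/2$.

When solutions exist, this is Problem 1.1 with $\beta=1/\|T\|^2$. A point $y$ is a solution if and only if $T^*(z-Ty)\in\partial f(y)$. We shall fix $f$ and let $(T,z)$ vary.

DEFINITION 3.2. Let $v\in\partial f(y)$.

(i) $(y,v)$ is a *strong pair* if, whenever $T^*(z-Ty)=v$, every orbit that converges weakly to $y$ converges strongly.

(ii) $(y,v)$ is a *weak pair* if there exist an injective Hilbert–Schmidt operator $T$ and data $z$, with $T^*(z-Ty)=v$ and with $z=Ty$ if $v=0$, such that the following holds: for all admissible parameters, some exact orbit converges weakly but not strongly to the unique solution $y$.

A weak pair is not strong. The method converges strongly in every solvable instance of Problem 3.1 exactly when all pairs are strong.

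CONDITION 3.3 (Kadec–Klee property at $y$). If $y_n\rightharpoonup y$ and $f(y_n)\to f(y)$, then $y_n\to y$.

The next fact is essentially [12, Theorem 3.4(iv)(b)].

PROPOSITION 3.4. *Under Condition 3.3, every pair $(y,v)$ is strong.*

*Proof.* Let $x_n\rightharpoonup y$ be an orbit and set $y_n=\operatorname{prox}_{\gamma_nf}(x_n-\gamma_n\nabla f_2(x_n))$. By [12, Theorem 3.4(ii)–(iii)], $x_n-y_n\to0$ and $v_n=(x_n-y_n)/\gamma_n-\nabla f_2(x_n)\in\partial f(y_n)$ converges strongly. Hence $f(y_n)\le f(y)+\langle v_n\mid y_n-y\rangle\to f(y)$. By weak lower semicontinuity $f(y_n)\to f(y)$, and so $y_n\to y$. $\square$

### 3.2. The asymmetry test.

With a pair $(y,v)$ we associate the normalized functions
$$D=f(y+\cdot)-f(y)-\langle v\mid\cdot\rangle,\qquad E=\operatorname{env}D,\qquad\widetilde E=E+\langle v\mid\cdot\rangle^2.\tag{3.1}$$
If $T^*(z-Ty)=v$, then
$$\Phi=D+\|T\cdot\|^2/2\quad\text{and}\quad\widetilde E\le(1+2\|z-Ty\|^2)\Phi.\tag{3.2}$$
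Moreover, for $w\in\mathcal H$ and $p=\operatorname{prox}_Dw$, we have $\|w-p\|^2\le2E(w)$, and therefore
$$\Phi(p)+\|w-p\|^2/2=E(w)+\|Tp\|^2/2\le(1+2\|T\|^2)E(w)+\|Tw\|^2.\tag{3.3}$$

For $\alpha\in\left]0,1\right]$ and $j\in\mathbb N$ define, with $\sup\varnothing=0$,
$$r_\alpha(j)=\sup\big\{r\ge0\ \big|\ (\exists h\in\mathcal H)\ \ \|h\|\le1,\ \ \widetilde E(h)\le2^{-j-r},\ \ E(-\alpha h)\ge2^{-j+r}\big\},\tag{3.4}$$
and set $r(j)=r_1(j)$. These numbers do not involve $T$. They are finite because $E\le\|\cdot\|^2/2$.

THEOREM 3.5. *Let $f\in\Gamma_0(\mathcal H)$ and $v\in\partial f(y)$. Suppose that $\sum_j(1+r_\alpha(j))^{-2}=+\infty$ for some $\alpha\in\left]0,1\right]$. Then, whenever $T^*(z-Ty)=v$, every orbit converges strongly. In particular, $(y,v)$ is a strong pair.*

*Proof.* By Lemma 2.2, it suffices to consider an orbit as in Lemma 2.1. We have $h_n\rightharpoonup h$ for some $h$, and $\|h_n\|$ decreases to some $\ell$. Suppose that the convergence is not strong, so that $\ell>\|h\|$. Set $\rho=\max\{1,\|h_0\|\}$ and $w_N=-\alpha h_N/\rho$.

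The Fenchel–Young inequality for $\operatorname{env}\Phi$ and (3.3) give
$$\langle u_n\mid w_N\rangle\le\Phi^*(u_n)+\|u_n\|^2/2+(1+2\|T\|^2)E(w_N)+2\Phi_N.$$
Let $k\le m\le N$. In the identity $\|h_N\|^2-\langle h_k\mid h_N\rangle=\sum_{n=k}^{N-1}\tau_n\langle u_n\mid-h_N\rangle$, use this estimate for $n<m$ and the Cauchy–Schwarz inequality for $n\ge m$. With $C$ independent of $k,m,N$, we get
$$\|h_N\|^2-\langle h_k\mid h_N\rangle\le C\Big(\sum_{n\ge k}\big(\Phi^*(u_n)+\|u_n\|^2\big)+N\Phi_N+(m-k)E(w_N)+\sum_{n=m}^{N-1}\|u_n\|\Big).$$
As $N\to+\infty$ and then $k\to+\infty$, the left-hand side tends to $\ell^2-\|h\|^2>0$. The first two terms on the right tend to $0$ by Lemma 2.1(iii). Hence there are integers $k\ge1$ and $q\ge0$ such that, for all large $N$ and all $m\in\{k,\dots,N\}$,
$$(m-k)E(w_N)+\sum_{n=m}^{N-1}\|u_n\|\ge2^{1-q}.\tag{3.5}$$

Let $j$ be large, and set $r=\lfloor r_\alpha(j)\rfloor+1$, $N=2^{j+r}$, and $m=\max\{k,2^{j-r-q}\}$. Since $N\Phi_N\to0$, (3.2) gives $\widetilde E(h_N/\rho)\le1/N=2^{-j-r}$. Since $r>r_\alpha(j)$, it follows that $E(w_N)<2^{-j+r}$. The first term in (3.5) is thus at most $2^{-q}$, and the second is at least $2^{-q}$.

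Set $\varepsilon_i=\sum_{2^i\le n<2^{i+1}}\|u_n\|$ for $i\ge0$, and $\varepsilon_i=0$ for $i<0$. We have shown that $\sum_{|i-j|\le r+q}\varepsilon_i\ge2^{-q}$. So the centered maximal function of $(\varepsilon_i)$ satisfies, for large $j$,
$$\sup_{R\in\mathbb N}\frac1{2R+1}\sum_{|i-j|\le R}\varepsilon_i\ge\frac{2^{-q}}{2r_\alpha(j)+2q+3}.$$
By the Cauchy–Schwarz inequality, $\sum\varepsilon_i^2\le\sum n\|u_n\|^2<+\infty$. The Hardy–Littlewood maximal operator is bounded on $\ell^2(\mathbb Z)$ [18]. Hence $\sum_j(1+r_\alpha(j))^{-2}<+\infty$, a contradiction. $\square$

REMARK 3.6. Testing earlier subgradients against the reflection of a later iterate is Bruck's idea [10], and the factor $\alpha$ appears in [22]. In our setting, their hypotheses correspond to $D(-\alpha\,\cdot)\le D$, which gives $r_\alpha\equiv0$. Theorem 3.5 allows the ratio $E(-\alpha h)/E(h)$ to be as large as $\exp\sqrt{\ln(1/\delta)}$ at level $\delta$. Example 5.4 shows that the square root is the exact threshold.

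## 4. Construction of observation operators.

### 4.1. Operators adapted to a sequence.

By Theorem 2.4, there is no need to compute an orbit. It is enough to split the increments of a divergent sequence into a part $a_i$, charged to the penalty, and a part $q_i$, which becomes a row of $T$.

LEMMA 4.1. *Let $v\in\partial f(y)$, and let $(c_i)$ be a bounded sequence that does not converge strongly. Let $a_i,q_i\in\mathcal H$, and let $\sigma_i,\varepsilon_i>0$ satisfy $\sum(1/\sigma_i+\varepsilon_i^2)<+\infty$. Suppose that*

(a) $\sum_i\|c_{i+1}-c_i-a_i-q_i\|<+\infty$;

(b) $\sum_i\sigma_i\big(\widetilde E(c_i)+D^*(-a_i/\sigma_i)\big)<+\infty$;

(c) $\sum_l\big(\|q_l\|^2+\sum_i\sigma_i\langle q_l\mid c_i\rangle^2\big)/(\sigma_l\varepsilon_l^2)<+\infty$;

(d) $\bigcap_k\overline{\operatorname{span}}\{c_i\mid i\ge k\}=\{0\}$.

*Then $(y,v)$ is a weak pair.*

*Proof.* By (d), $\mathcal H$ has an orthonormal basis $(o_k)$, each vector of which is orthogonal to all but finitely many $c_i$. Choose $\pi_k>0$ with $\sum_k\pi_k^2\big(1+\sum_i\sigma_i\langle o_k\mid c_i\rangle^2\big)<+\infty$, and define
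$$T\colon\mathcal H\to\mathbb R\times\ell^2\times\ell^2\colon x\mapsto\bigg(\langle v\mid x\rangle,\ \Big(\frac{\langle q_l\mid x\rangle}{\varepsilon_l\sqrt{\sigma_l}}\Big)_l,\ \big(\pi_k\langle o_k\mid x\rangle\big)_k\bigg).$$
Then $T$ is injective and Hilbert–Schmidt, and $\sum\sigma_i\|Tc_i\|^2<+\infty$ by (b) and (c). Let $z=Ty+(1,0,0)$, or $z=Ty$ if $v=0$. Then $T^*(z-Ty)=v$, so $y$ is the unique solution to Problem 3.1.

Set $\tilde c_i=\operatorname{prox}_Dc_i$. By (3.3), $\sum\sigma_i\big(\Phi(\tilde c_i)+\|c_i-\tilde c_i\|^2\big)<+\infty$. Since $\sum1/\sigma_i<+\infty$, this implies $\sum\|c_i-\tilde c_i\|<+\infty$.

Next, (3.2) gives $\Phi^*(u+T^*\xi)\le D^*(u)+\|\xi\|^2/2$ for all $u$ and $\xi$. Moreover, $q_i=T^*\xi_i$ for some $\xi_i$ of norm $\varepsilon_i\sqrt{\sigma_i}$. Hence $w_i=-a_i-q_i$ satisfies
$$\sigma_i\Phi^*(w_i/\sigma_i)\le\sigma_iD^*(-a_i/\sigma_i)+\varepsilon_i^2/2.$$
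Thus $(\tilde c_i)$ is bounded, has finite action, and does not converge strongly. Theorem 2.4 completes the proof. $\square$

### 4.2. A model curve.

As in [19], we use a curve that turns from each basis vector to the next. Let $0\le n_0<n_1<\cdots$ be integers such that $N_k=n_{k+1}-n_k$ satisfies $\sum1/N_k<+\infty$. We call $I_k=\{n_k,\dots,n_{k+1}-1\}$ the $k$th *stage*. Let $(\mathbf e_k)$ be the canonical basis of $\ell^2$. For $i\in I_k$, set $\varepsilon_i=\pi/(2N_k)$, $\theta_i=(i-n_k)\varepsilon_i$, and
$$\mathbf c_i=\cos\theta_i\,\mathbf e_k+\sin\theta_i\,\mathbf e_{k+1},\qquad\mathbf t_i=\sin\varepsilon_i\,(-\sin\theta_i\,\mathbf e_k+\cos\theta_i\,\mathbf e_{k+1}).$$
Then $\mathbf c_{i+1}=\cos\varepsilon_i\,\mathbf c_i+\mathbf t_i$, and hence
$$\sum_i\|\mathbf c_{i+1}-\mathbf c_i-\mathbf t_i\|\le\sum_i\varepsilon_i^2<+\infty.\tag{4.1}$$
Set $M_{l,i}=\langle\mathbf t_l\mid\mathbf c_i\rangle$. For $l\in I_k$ and $i\ge l$,
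$$M_{l,i}=\begin{cases}\sin\varepsilon_l\sin(\theta_i-\theta_l),&\text{if }i\in I_k;\\ \sin\varepsilon_l\cos\theta_l\cos\theta_i,&\text{if }i\in I_{k+1};\\0,&\text{otherwise.}\end{cases}\tag{4.2}$$
In particular, $0\le M_{l,i}\le\varepsilon_l$ for $i\ge l$. This sign is what allows a one-sided penalty to drive the curve. For $i<l$,
$$|M_{l,i}|=|\langle\mathbf t_l\mid\mathbf c_i-\mathbf c_l\rangle|\le\varepsilon_l(\varepsilon_i+\dots+\varepsilon_{l-1}).\tag{4.3}$$

## 5. Integral penalties.

### 5.1. Setting and preliminary results.

Let $(\Omega,\mu)$ be a complete, $\sigma$-finite, nonatomic measure space such that $\mathcal H=L^2(\Omega;\mathbb R^m)$ is separable. Let $\varphi$ be a normal convex integrand such that
$$f\colon x\mapsto\int_\Omega\varphi(\omega,x(\omega))\,d\mu(\omega)\tag{5.1}$$
belongs to $\Gamma_0(\mathcal H)$. Subdifferentials, envelopes, and proximity operators of such functionals are computed pointwise [23]. For every pair $(y,v)$, the functions $D$ and $E$ are therefore integral functionals with normalized integrands, and $\nabla E(h)$ vanishes wherever $h$ does.

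LEMMA 5.1. *Let $v\in\partial f(y)$, and take stages as in Section 4.2 with $N_{k+1}\le2N_k$. Let $(d_l)_{l\ge n_0}$ be functions with pairwise disjoint supports such that, for $l\in I_k$, $n=n_k$, and $N=N_k$,*
$$\|d_l\|\le N^{-4},\qquad\widetilde E(d_l)\le N^{-4}2^{-n-3N},\qquad E(-N^{-4}d_l)\ge2^{-n}.\tag{5.2}$$
*Suppose also that there are $\rho\in\left]0,1\right]$ and unit vectors $g_j\rightharpoonup0$, vanishing on the supports of all the $d_l$, such that $D(\rho g_j)\to0$. Then $(y,v)$ is a weak pair.*

*Proof.* We first construct dual vectors. For $l\in I_k$, set $\Psi=2^nE$, $u=\nabla\Psi(-N^{-4}d_l)$, and $\chi=-\langle u\mid d_l\rangle$. Then $N^{-4}\chi=\Psi(-N^{-4}d_l)+\Psi^*(u)$, so $\chi\ge1$ and $\Psi^*(u)\le N^{-4}\chi$. The vector $a_l=-u/\chi$ vanishes off the support of $d_l$ and satisfies
$$\langle a_l\mid d_l\rangle=1,\qquad2^nD^*(-2^{-n}a_l)+2^{-n-1}\|a_l\|^2=\Psi^*(-a_l)\le N^{-4}.\tag{5.3}$$

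Next, we embed the model curve. Extract a subsequence $(e_k)$ of $(g_j)$ such that
$$\sum_{k\ne k'}|\langle e_k\mid e_{k'}\rangle|\le\frac12\quad\text{and}\quad\sum_k2^{n_{k+1}}\widetilde E(\rho e_k)<+\infty.$$
Define $U\colon\ell^2\to\mathcal H$ by $U\mathbf e_k=e_k$, and let $V=U(U^*U)^{-1}$. Then $U$ is an isomorphic embedding, $\|V\|\le2$, and $V^*U=\operatorname{Id}$. By the Neumann series, the absolute values of the entries of $(U^*U)^{-1}-\operatorname{Id}$ have sum at most $1$. Hence $\sum_k\|(U-V)\mathbf e_k\|\le1$, and so $\sum_i\|(U-V)\mathbf t_i\|\le\pi$. The common range of $U$ and $V$ is orthogonal to all $a_l$ and $d_l$.

With $\kappa=\rho/6$, set
$$s_i=\sum_{l<i}M_{l,i}d_l,\qquad c_i=\kappa(U\mathbf c_i+s_i),\qquad q_i=\kappa(V\mathbf t_i-a_i),\qquad\sigma_i=2^i.$$
We apply Lemma 4.1 with $\kappa a_i$ in place of $a_i$. By (4.2), a vector $d_l$ with $l\in I_k$ occurs in $s_i$ only for $n_k\le i<n_k+3N_k$. Hence $\sum\|s_i\|\le3\sum N_k^{-2}<+\infty$. In particular, $(c_i)$ is bounded and $c_{n_k}-\kappa e_k\to0$, so $(c_i)$ does not converge strongly.

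(a): This follows from (4.1) and the summability of $\|s_i\|$ and $\|(U-V)\mathbf t_i\|$.

(b): Let $i\in I_k$. Since $\sum_{l<i}M_{l,i}\le\pi$ and $2+\pi<6$, $c_i$ is a convex combination of $0$, $\rho e_k$, $\rho e_{k+1}$, and the $d_l$ occurring in $s_i$. Therefore
$$\sum_i2^i\widetilde E(c_i)\le\sum_k2^{n_{k+1}}\widetilde E(\rho e_k)+\sum_k\sum_{l\in I_k}2^{n_k+3N_k}\widetilde E(d_l)<+\infty.$$
Since $D^*$ is normalized, (5.3) gives $2^iD^*(-2^{-i}\kappa a_i)\le N_k^{-4}$, which is summable over $i$.

(c): For $l\in I_k$, (5.3) gives $\|q_l\|^2/(2^l\varepsilon_l^2)=O(2^{-l}+N_k^{-2})$, which is summable. By construction, $\langle q_l\mid c_i\rangle=0$ for $i\ge l$, and $\langle q_l\mid c_i\rangle=\kappa^2M_{l,i}$ for $i<l$. Writing $l=i+p$ and using (4.3), we get
$$\sum_{l,i}\frac{2^i\langle q_l\mid c_i\rangle^2}{2^l\varepsilon_l^2}\le\sum_{p\ge1}2^{-p}\sum_i(\varepsilon_i+\dots+\varepsilon_{i+p-1})^2\le\sum_{p\ge1}2^{-p}p^2\sum_i\varepsilon_i^2<+\infty.$$

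(d): The vectors $e_k$ and $d_l/\|d_l\|$ together form a Riesz sequence, and each of them occurs in only finitely many $c_i$. $\square$

We also need to divide $\Omega$ among infinitely many measures. The successive trimming below is similar to that used for scalar measures in [20].

LEMMA 5.2. *Let $(\nu_j)_{j\in\mathbb N}$ be $\mathbb R^4$-valued measures with $\mu$-integrable densities, and let $\vartheta_j>0$ satisfy $\sum\vartheta_j\le1/2$. Then there are disjoint measurable sets $A_j$ such that $\nu_j(A_j)=\vartheta_j'\nu_j(\Omega)$, with $\vartheta_j/2\le\vartheta'_j\le\vartheta_j$.*

*Proof.* By Lyapunov's theorem [24, Theorem 5.5], a nonatomic measure with values in a finite-dimensional space has convex range. We can therefore choose inductively a set $B_j$ that carries exactly the proportion $\vartheta_j$ of $\nu_j$ and, for each $i<j$, of the restriction of $\nu_i$ to $B_i\setminus(B_{i+1}\cup\dots\cup B_{j-1})$. The sets $A_i=B_i\setminus\bigcup_{j>i}B_j$ have the required property, with $\vartheta_i'=\vartheta_i\prod_{j>i}(1-\vartheta_j)$. $\square$

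### 5.2. Necessity of the test.

Here is the main result.

THEOREM 5.3. *Let $f$ be as in (5.1) and let $v\in\partial f(y)$. Suppose that the doubling condition*
$$(\exists K\ge1)(\forall h\in\mathcal H)\quad E(2h)\le KE(h)\tag{5.4}$$
*holds. Then $(y,v)$ is a strong pair if and only if*
$$f\text{ has the Kadec–Klee property at }y\qquad\text{or}\qquad\sum_{j\in\mathbb N}\frac1{(1+r(j))^2}=+\infty.$$
*Otherwise it is a weak pair.*

*Proof.* Sufficiency follows from Proposition 3.4 and Theorem 3.5. Suppose that Condition 3.3 fails and that the series converges. Then $r(j)\to+\infty$.

A vector $h$ that satisfies the inequalities in (3.4) for $(j,r)$, with $r\ge1$, also satisfies them for $(j\pm1,r-1)$. Hence $|r(j+1)-r(j)|\le1$. Take $n_0$ large, and define $N_k=\lfloor r(n_k)/5\rfloor$ and $n_{k+1}=n_k+N_k$. For $n_k\le j\le n_{k+1}$ we have $r(j)\le6N_k+5$. It follows that
$$N_{k+1}\le2N_k\quad\text{and}\quad\sum_k\frac1{N_k}\le144\sum_{j\ge n_0}\frac1{(1+r(j))^2}\le\frac14.$$
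Since $r(n_k)>4N_k$, there is $w_k$ with
$$\|w_k\|\le1,\qquad\widetilde E(w_k)\le2^{-n_k-4N_k},\qquad E(-w_k)\ge2^{-n_k+4N_k}.$$
For each $k$ and each $l\in I_k$, take two copies of the measure
$$A\mapsto\big(\|w_k1_A\|^2,\ E(w_k1_A),\ E(-w_k1_A),\ \langle v\mid w_k1_A\rangle\big),$$
each with weight $N_k^{-16}$. Lemma 5.2 provides corresponding disjoint sets $A_l^1$ and $A_l^2$.

Since Condition 3.3 fails, there is a sequence $h_j\rightharpoonup0$ with $D(h_j)\to0$ and $\|h_j\|\not\to0$. The sets $\Omega^1=\bigcup_lA_l^1$ and $\Omega^2=\bigcup_lA_l^2$ are disjoint. So for one of them, say $\Omega^1$, a subsequence of $(h_j1_{\Omega\setminus\Omega^1})$ has norms at least some $\rho\in\left]0,1\right]$. Normalizing it gives unit vectors $g_j\rightharpoonup0$ that vanish on $\Omega^1$ and satisfy $D(\rho g_j)\to0$.

For $l\in I_k$, write $n=n_k$ and $N=N_k$, and set $d_l=N^4w_k1_{A_l^1}$. Then $\|d_l\|\le N^{-4}$. By (5.4) and the choice of $A_l^1$,
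$$\widetilde E(d_l)\le K^{\lceil4\log_2N\rceil}\,2^{-n-4N}\quad\text{and}\quad E(-N^{-4}d_l)\ge\tfrac12N^{-16}\,2^{-n+4N}.$$
If $n_0$ is large enough, all the $N_k$ are large and (5.2) holds. Apply Lemma 5.1. $\square$

In the next two examples $\mathcal H=L^2[0,1]$. We use the fact that every normalized $\delta\in\Gamma_0(\mathbb R)$ satisfies
$$\min\{\delta(t/2),t^2/8\}\le(\operatorname{env}\delta)(t)\le\min\{\delta(t),t^2/2\}.\tag{5.5}$$

EXAMPLE 5.4 (The threshold). Let $\theta\in\left]0,1\right[$. Define $\varphi\in\Gamma_0(\mathbb R)$ by $\varphi(0)=0$ and, for $t\ge0$,
$$\varphi'(t)=\min\{t,\sqrt t\},\qquad\varphi'(-t)=-\min\{t,\sqrt t\}\exp\big(\ln^\theta(2+t)\big).$$
For $z=0$, all orbits converge strongly for every $T$ if and only if $\theta\le1/2$.

*Proof.* The relevant pair is $(0,0)$. By (5.5), $\operatorname{env}\varphi\asymp\varphi$, and (5.4) holds. The functions $\Lambda1_{[0,\Lambda^{-2}]}$, with $\Lambda\to+\infty$, violate Condition 3.3.

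If $\|h\|\le1$, splitting the integral at $|h|=2^{4j}$ and using $\varphi(t)=O(|t|^{7/4})$ gives $E(-h)\le Ce^{Cj^\theta}E(h)+C2^{-j}$. Hence $r(j)=O(j^\theta)$. Conversely, take $h=2^j1_A$, with the measure of $A$ chosen so that $E(h)E(-h)=2^{-2j}$. For large $j$ we have $\|h\|\le1$ and $\log_2(E(-h)/E(h))\asymp j^\theta$. Thus $r(j)\asymp j^\theta$ for large $j$, and Theorem 5.3 applies. $\square$

EXAMPLE 5.5 (Maximum entropy). Let $\varphi(t)=t\ln t-t+1$ for $t\ge0$, and $\varphi(t)=+\infty$ for $t<0$. Then $(1,0)$ is a weak pair. Thus strong convergence can fail with exact data and a constant positive solution.

*Proof.* By (5.5), the integrand of $E$ is comparable to $t^2$ for $t\le0$ and to $t\ln(1+t)$ for $t\ge0$. So (5.4) holds. For $h=\Lambda1_{[0,\Lambda^{-2}]}$, we have $E(-h)\ge1/8$, while $D(h)\to0$ as $\Lambda\to+\infty$. Hence Condition 3.3 fails and $r(j)\ge j-3$. $\square$

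### 5.3. Semialgebraic integrands.

For semialgebraic integrands, all pairs can be treated at once and (5.4) is not needed.

THEOREM 5.6. *Let $\varphi\in\Gamma_0(\mathbb R^m)$ have a semialgebraic epigraph, and let $f(x)=\int_0^1\varphi(x(\omega))\,d\omega$ on $L^2([0,1];\mathbb R^m)$. Set $\psi=\operatorname{env}\varphi$ and*
$$B(\zeta,\xi)=\psi(\zeta+\xi)-\psi(\zeta)-\nabla\psi(\zeta)\cdot\xi.$$
*Then all orbits converge strongly in every solvable instance of Problem 3.1 if and only if at least one of the following holds.*

(i) *$\liminf_{|\xi|\to+\infty}\varphi(\xi)/|\xi|^2>0$, and $\varphi$ is essentially strictly convex, i.e., $\partial\varphi(\xi)\cap\partial\varphi(\xi')=\varnothing$ for $\xi\ne\xi'$.*

(ii) *There is $K$ such that $B(\zeta,-\xi)\le KB(\zeta,\xi)$ for all $\zeta,\xi\in\mathbb R^m$.*

*If neither holds, then $f$ has a weak pair.*

*Proof.* The pairs of $f$ are given by $y=\operatorname{prox}_\varphi\circ\,\zeta$ and $v=\nabla\psi\circ\zeta$, with $\zeta\in\mathcal H$. Completing the square shows that $E(h)=\int_0^1B(\zeta(\omega),h(\omega))\,d\omega$.

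Suppose that (ii) holds. Then $r$ is bounded for every pair, and Theorem 3.5 applies.

Suppose that (i) holds. The integrand $\delta(\omega,\cdot)$ of $D$ vanishes only at $0$, and $|\xi|^2\le C\delta(\omega,\xi)+w(\omega)$ for some constant $C$ and some $w\in L^1$. If $D(h_j)\to0$, the first property gives $h_j\to0$ in measure. The second shows that $(|h_j|^2)$ is uniformly integrable. Hence $h_j\to0$, Condition 3.3 holds, and Proposition 3.4 applies.

Now suppose that (i) and (ii) both fail. We claim that
$$(\forall R\ge1)(\exists\,\zeta,\xi\in\mathbb R^m)\quad B(\zeta,-\xi/R)>RB(\zeta,\xi).\tag{5.6}$$
Assume that this is false for some $R$. Fix $\zeta$ and $\xi$, and consider the nondecreasing function $\chi(t)=\nabla\psi(\zeta+t\xi)\cdot\xi$. For $t\in\mathbb R$ and $\ell>0$,
$$\frac\ell{2R}\Big(\chi(t)-\chi\Big(t-\frac\ell{2R}\Big)\Big)\le B\Big(\zeta+t\xi,-\frac{\ell\xi}R\Big)\le RB(\zeta+t\xi,\ell\xi)\le R\ell\big(\chi(t+\ell)-\chi(t)\big).$$
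So extending an interval to the left by the fraction $1/(2R)$ of its length multiplies the increment of $\chi$ by at most $1+2R^2$. A number of such extensions depending only on $R$ takes $[0,1/2]$ to an interval containing $[-1,0]$. Therefore
$$B(\zeta,-\xi)\le\chi(0)-\chi(-1)\le C_R\big(\chi(1/2)-\chi(0)\big)\le2C_RB(\zeta,\xi).$$
This is (ii), a contradiction, and (5.6) is proved.

The function $B$ is semialgebraic. By definable choice [15, Chapter 6], the points $(\zeta_R,\xi_R)$ in (5.6) can be taken semialgebraic in $R$. Set $B_R=B(\zeta_R,-\xi_R/R)>0$. Semialgebraic functions of one variable grow at most polynomially [7, Section 2.6]. Hence, for some $p\ge1$ and all large $R$,
$$|\zeta_R|+|\xi_R|+|\nabla\psi(\zeta_R)|+1/B_R\le R^p.$$

Next we use the failure of (i) to choose $v_0\in\partial\varphi(y_0)$ and a weakly null sequence supported in $[0,1/2]$.

- If some $v_0$ lies in $\partial\varphi(\xi)\cap\partial\varphi(\xi')$ with $\xi\ne\xi'$, let $y_0=(\xi+\xi')/2$. Take $(\xi-\xi')/2$ times the Rademacher functions of $[0,1/2]$.
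- Otherwise there are points with $|\xi_j|\to+\infty$ and $\varphi(\xi_j)/|\xi_j|^2\to0$. Choose any $(y_0,v_0)$ in the graph of $\partial\varphi$, and take the functions $(\xi_j-y_0)1_{[0,|\xi_j-y_0|^{-2}]}$.

In both cases, normalization gives unit vectors $g_j\rightharpoonup0$ and $\rho\in\left]0,1\right]$ such that $D(\rho g_j)\to0$ for every pair equal to $(y_0,v_0)$ on $[0,1/2]$.

Let $n_k=(k+k_0)^3$, with $k_0$ large. Then $\sum1/N_k<+\infty$, $N_{k+1}\le2N_k$, and $N_k/n_k$ is uniformly small. For $l\in I_k$, write $n=n_k$, $N=N_k$, and $R=2^{4N}$, and let $A_l$ be an interval of length $2^{-n}/B_R\le2^{-n}R^p$. These intervals can be placed disjointly in $\left]1/2,1\right]$.

Define $\zeta=\zeta_R$ on $A_l$, and $\zeta=y_0+v_0$ elsewhere. Since $\int_{A_l}|\zeta|^2\le2^{-n}R^{3p}$, we have $\zeta\in\mathcal H$, so $\zeta$ defines a pair $(y,v)$. The functions $d_l=\xi_R1_{A_l}$ satisfy
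$$\|d_l\|^2\le2^{-n}R^{3p},\qquad|\langle v\mid d_l\rangle|\le2^{-n}R^{3p},\qquad E(d_l)\le2^{-n-4N},$$
and $E(-N^{-4}d_l)\ge E(-d_l/R)=2^{-n}$. Thus (5.2) holds when $k_0$ is large, and Lemma 5.1 shows that $(y,v)$ is weak. $\square$

REMARK 5.7.

(i) For $m=1$, condition (ii) amounts to the Beurling–Ahlfors quasisymmetry inequality [6] for $\operatorname{Id}-\operatorname{prox}_\varphi$: its increments over adjacent intervals of equal length are comparable.

(ii) Both conditions fail when $\varphi$ is Lipschitz and not affine. Indeed, on some line $\chi$ is then bounded and nonconstant, which is incompatible with comparable increments. This covers the $L^1$, group sparsity, and Huber penalties.

(iii) Both conditions also fail for the indicator function of a nonempty closed convex set that is not affine, since $\psi$ then vanishes on a segment but not on the line through it. Hence a semialgebraic pointwise convex constraint guarantees strong convergence only if it is affine.

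## 6. Conic constraints.

In this section $f=\iota_C$ is the indicator function of a closed convex cone $C\subset\mathcal H$ with $C\cap(-C)=\{0\}$. Then (1.1) is the projected Landweber method. The cone has a *bounded base* if there is $a\in\mathcal H$ such that $\langle a\mid x\rangle\ge\|x\|$ for all $x\in C$. We write $C^+=\{a\mid(\forall x\in C)\ \langle a\mid x\rangle\ge0\}$.

Disjoint supports are no longer available. Their role is taken by the next lemma, which finds the matrix (4.2) in every infinite-dimensional cone of this kind. We use the model curve with $n_k=k^3$.

LEMMA 6.1. *Suppose that $C$ spans an infinite-dimensional space, and let $(\eta_i)$ be a decreasing sequence of positive numbers. Then there exist $s_i\in C$ and $a_l\in C^+$ such that*
$$\|s_i\|\le\eta_i\quad\text{and}\quad|\langle a_l\mid s_i\rangle-M_{l,i}|\le\eta_i\qquad(0\le l\le i).$$

*Proof.* Take linearly independent unit vectors $u_j\in C$. Set $u=\sum_{j\ge0}2^{-j-1}u_j$, $Z_i=\operatorname{span}\{u_0,\dots,u_i\}$, and $W_i=Z_i+\mathbb Ru$. Since $u\pm2^{-j-1}u_j\in C$ and $u\pm u\in C$, the point $u$ is interior to $C\cap W_i$ in $W_i$. Since $C$ is closed and contains no line, compactness of the unit sphere of $Z_i$ gives constants $\kappa_i$ such that
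$$\big[\,x\in\mathcal H,\ w\in Z_i,\ x\pm w\in C\,\big]\ \Rightarrow\ \|w\|\le\kappa_i\|x\|.\tag{6.1}$$
For $i\in I_k$, the model curve satisfies
$$\mathbf c_{i+1}=\alpha_i\mathbf c_i+\delta_i\mathbf e_{k+1},\quad\text{where}\quad\alpha_i=\frac{\cos(\theta_i+\varepsilon_i)}{\cos\theta_i},\quad\delta_i=\frac{\sin\varepsilon_i}{\cos\theta_i}.\tag{6.2}$$
Here $\alpha_i,\delta_i\in[0,1]$, and $(\alpha_i,\delta_i)=(0,1)$ at the last index of each stage. We imitate (6.2) inside $C$. Let $(\rho_k)$ be a decreasing positive sequence, to be specified, and set $s_0'=\rho_0u$.

Let $i\in I_k$, and suppose that $s_i'\in C\cap W_i$ and $a_0,\dots,a_{i-1}$ are given. Choose a nonzero $w\in Z_i$ orthogonal to $a_0,\dots,a_{i-1}$. By (6.1), there is a largest $t\ge0$ such that $s_i'\pm tw\in C$. One of these two points, which we call $s_i$, lies on the boundary of $C\cap W_i$ in $W_i$.

Since $u$ is interior, $s_i-\eta u\notin C$ for every $\eta>0$. Separation gives $a_i\in C^+$ with $0\le\langle a_i\mid s_i\rangle<\eta\langle a_i\mid u\rangle$. Taking $\eta$ small and rescaling $a_i$, we arrange that
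$$\rho_{k+1}\langle a_i\mid u\rangle=\langle\mathbf t_i\mid\mathbf e_{k+1}\rangle\in\left]0,1\right]\quad\text{and}\quad0\le\langle a_i\mid s_i\rangle\le\eta_{n_{k+1}}.\tag{6.3}$$
We then set $s_{i+1}'=\alpha_is_i+\delta_i\rho_{k+1}u$, which completes the induction.

We have $s'_{n_k}=\rho_ku$ and $\|s_i\|\le(1+\kappa_i)\|s_i'\|$. Hence $\|s_i\|\le L_k\rho_k$ for $i\in I_k$, where $L_k$ depends only on $(\kappa_i)_{i\in I_k}$.

Fix $l\in I_k$, and set $X_i=\langle a_l\mid s_i\rangle-M_{l,i}$ for $i\ge l$. If $i\ge l$ and $i\in I_j$, then $\langle a_l\mid s_{i+1}\rangle=\langle a_l\mid s_{i+1}'\rangle$, and (6.2) gives
$$X_{i+1}=\alpha_iX_i+\delta_iY_j,\quad\text{where}\quad Y_j=\rho_{j+1}\langle a_l\mid u\rangle-\langle\mathbf t_l\mid\mathbf e_{j+1}\rangle.$$
By (6.3), $Y_k=0$, and $0\le Y_j\le\rho_{j+1}/\rho_j$ for $j>k$. For $i\in I_k$ we deduce that $0\le X_i\le X_l\le\eta_i$. For $i\in I_j$ with $j>k$, the recursion gives
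$$0\le X_i=Y_{j-1}\cos\theta_i+Y_j\sin\theta_i\le\rho_j/\rho_{j-1}+\rho_{j+1}/\rho_j.$$
It therefore suffices to choose $(\rho_k)$ in advance so that $L_k\rho_k\le\eta_{n_{k+1}}$ and $\rho_{k+1}/\rho_k\le\eta_{n_{k+2}}/2$. $\square$

THEOREM 6.2. *Let $C$ be a closed convex cone containing no line. Then $(0,0)$ is a strong pair for $\iota_C$ if and only if $C$ has a bounded base. Otherwise there is an injective Hilbert–Schmidt operator $T$ such that, for every $\gamma\in\left]0,2/\|T\|^2\right[$, some sequence generated by*
$$x_{n+1}=P_C(x_n-\gamma T^*Tx_n)$$
*converges weakly but not strongly to $0$.*

*Proof.* A bounded base gives Condition 3.3 at $0$, and Proposition 3.4 applies.

Suppose that there is no bounded base. Let $a=\sum2^{-j}a^{(j)}$, where $(a^{(j)})$ is dense in the unit ball of $C^+$. Since $C$ contains no line, $\langle a\mid x\rangle>0$ for $x\in C\setminus\{0\}$. By assumption there are unit vectors $g_j\in C$ with $\langle a\mid g_j\rangle\to0$. Their only weak cluster point is $0$, so $g_j\rightharpoonup0$. In particular, $C$ spans an infinite-dimensional space. Take $(s_i)$ and $(a_l)$ from Lemma 6.1, with $\eta_i=8^{-i}/100$.

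We select vectors $e_k$ and $e_i'$ from $(g_j)$. Give $e_k$ the rank $n_{k+1}-1$ and $e_i'$ the rank $i$, and proceed in order of nondecreasing rank. Since $g_j\rightharpoonup0$, a vector of rank $i$ can be chosen so that its scalar products with $a_0,\dots,a_i$ and with all previously selected vectors are at most $\eta_i$ in absolute value.

The absolute values of the off-diagonal entries of the resulting Gram matrix have sum at most $8\sum(i+1)\eta_i<1/4$. Also $\sum2^i\|s_i\|<1/4$. Hence the vectors $e_k$ and $e_i'+2^is_i$ together form a Riesz sequence whose biorthogonal vectors have norm at most $2$. Define $U\mathbf e_k=e_k$ and
$$c_i=U\mathbf c_i+2^{-i}(e_i'+2^is_i)\in C.$$
This sequence is bounded, does not converge strongly, and satisfies condition (d) of Lemma 4.1. Moreover, there are vectors $c_i^*$ biorthogonal to $(c_i)$ with $\|c_i^*\|\le2^{i+1}$.

For $l\le i$, set $\xi_{l,i}=\langle U\mathbf t_l-a_l\mid c_i\rangle$. Every selected vector occurring in $c_i$ has rank at least $i$. Hence both $\langle U\mathbf t_l\mid c_i\rangle$ and $\langle a_l\mid c_i\rangle$ equal $M_{l,i}+O(\eta_i)$, and $\xi_{l,i}=O(\eta_i)$ with an absolute constant. Define
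$$q_l=U\mathbf t_l-a_l-\sum_{i\ge l}\xi_{l,i}c_i^*.$$
Since $\sum_l\sum_{i\ge l}2^i\eta_i<+\infty$, condition (a) follows from (4.1).

Condition (b) holds for any weights, because $c_i\in C$ and $a_i\in C^+$ make all its terms vanish. Finally, $\langle q_l\mid c_i\rangle=0$ for $i\ge l$. The $l$th numerator in (c) thus involves only $\sigma_0,\dots,\sigma_{l-1}$, and (c) holds if $\sigma_l\ge2^l$ is chosen inductively large enough. By Lemma 4.1, $(0,0)$ is a weak pair. $\square$

REMARK 6.3. The counterexample to Eicke's conjecture in [12, Remark 5.12] uses an operator of rank one and the special cone of [19]. Theorem 6.2 shows that, with Hilbert–Schmidt operators, the conjecture fails for every closed convex cone with no line and no bounded base. Examples are the nonnegative sequences in $\ell^2$, the nonnegative nonincreasing functions in $L^2[0,1]$, and the positive semidefinite Hilbert–Schmidt operators on $\ell^2$.
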